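\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\jl}{\underline{j}}
\newcommand{\ju}{\bar{\jmath}}
\numberwithin{equation}{section}

\begin{document}
\title{Policy Learning Beyond Empirical Welfare Maximization: Minimax Regret for Inequality of Opportunity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner averse to Inequality of Opportunity (IOp) ranks policies by the distribution of a conditional mean, which has to be estimated. Existing root-$n$ regret guarantees need this first step to converge faster than $n^{-1/4}$. I find the minimax regret for the IOp Gini welfare, up to logarithms, for H\"older smoothness at most one, in every dimension and for every margin exponent. Empirical welfare maximization turns out to be polynomially suboptimal, however welfare is estimated. When opportunities have a bounded density, $n^{-1/4}$ is the threshold for root-$n$ regret among rules that select from the benchmark class. Among all rules the threshold is $n^{-1/6}$. The optimal rule repairs an initial policy with randomized local patches. Its regret can be polynomially smaller than the error of the best estimator of the welfare difference between two fixed policies. A variant attains the same bound, up to logarithms, for the additive, Atkinson and extended Gini criteria at once.

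\medskip\noindent\textbf{JEL Classification:} C14; C21; C44; D63
\end{abstract}

\section{Introduction}

A planner who wants to equalize opportunities cares about what people can expect given circumstances they did not choose, such as parental income or place of birth (Roemer, 1998). These expectations are never observed. Even a perfectly randomized experiment leaves her with a nonparametric regression to estimate before she can tell who is disadvantaged. This paper asks how much welfare that must cost.

Terschuur (2025) brought Inequality of Opportunity (IOp) aware Social Welfare Functions (SWFs) into policy learning. He maximizes a locally robust estimate of welfare over a class of policies $\Pi$ and bounds the regret, relative to the best policy in $\Pi$, by a multiple of $\sqrt{VC(\Pi)/n}$. The bound assumes a quadratic remainder and first steps converging faster than $n^{-1/4}$. It leaves open whether this rate is needed and what a planner should do when it fails.

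I answer both questions for the IOp Gini SWF. Let the conditional means be H\"older of order $s\le 1$ in $d$ circumstances, and let the distribution of opportunities have an $\alpha$-H\"older distribution function. Put
\begin{equation}\label{eq:exp}
\nu_{\rm in}=\frac{s(1+\alpha)}{d+2s},\qquad \nu=\frac{s(1+\alpha)}{d+2s(1-\alpha)}.
\end{equation}
Up to logarithms, the minimax regret in a randomized experiment is $n^{-\min(1/2,\,\nu_{\rm in})}$ among rules that choose a policy in $\Pi$, and Terschuur's rule attains it. Among all rules it is $n^{-\min(1/2,\,\nu)}$. The thresholds for root-$n$ regret are $\alpha s=d/2$ and $\alpha s=d/4$. Hence, whenever $\alpha s<d/2$, every form of Empirical Welfare Maximization (EWM) over $\Pi$ is polynomially suboptimal. This does not happen for the mean or the Gini welfare of realized outcomes, where EWM attains the minimax rate (Kitagawa and Tetenov, 2018, 2021).

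The reason is as follows. An IOp comparison of two policies is a weighted average of treatment effects, and the weights are known only up to an error $\delta$. This error matters only if effects vary across small groups in a way that lines up with it. If group effects have size $t$, wrong weights cost at most $\delta t$. But the same variation can be exploited, even when $t$ is far below the standard error $se$. Switching each group's treatment with a probability linear in its estimated effect gains about $t^2/se$. The net loss $\delta t-t^2/se$ never exceeds $\delta^2 se$. When $\delta$ and $se$ are both of the order of the first-step error, this is the cube of that error, whereas local robustness leaves its square.

The regret criterion is that of Manski (2004). Athey and Wager (2021) combine it with locally robust scores (Chernozhukov et al., 2022). Escanciano and Terschuur (2023) construct such scores for IOp and describe a trade-off between the smoothness of the functional and first-step rates. Recent work on nonlinear criteria includes Kitagawa, Lee and Qiu (2025), Ai, Wu and Zhang (2026) and Burgh and Melo (2026). The last paper gives a root-$n$ lower bound for risk-averse welfare that holds even with known conditional means. Koch et al.\ (2026) study weak group-level signals under additive welfare, against the first best. I know of no earlier lower bound for IOp regret.

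Several ideas come from elsewhere. Gains from leaving the benchmark class are familiar in aggregation, where they arise from curvature of the loss and are obtained by mixing (Audibert, 2008; Juditsky, Rigollet and Tsybakov, 2008). Here mixtures of policies in $\Pi$ do not help. Patching a rule on subgroups is used in multi-group learning (Globus-Harris, Kearns and Roth, 2022; Tosh and Hsu, 2022). The aim of serving many criteria with one rule appears in Rothblum and Yona (2021) and Gopalan et al.\ (2022). My patches differ in acting on groups where no single estimate is significant. The lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020).

The results have limits. I do not treat $s>1$, and I have not optimized logarithms. The faster rate is available when $\Pi$ is a benchmark chosen to control overfitting. If $\Pi$ is a legal or budgetary constraint, the slower rate is the relevant one.

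Section \ref{sec:welfare} presents the SWFs and Section \ref{sec:rule} the treatment rule. Section \ref{sec:guar} gives the upper and lower bounds, which Section \ref{sec:ill} illustrates. The Appendix contains the proofs.

\section{Welfare economics for inequality of opportunity}\label{sec:welfare}

Let $X\in[0,1]^d$ be circumstances, $D\in\{0,1\}$ a treatment and $Y(0),Y(1)\in[0,1]$ potential outcomes. The data are $n$ independent copies of $(Y,D,X)$ with $Y=Y(D)$. Write $\gamma_a(x)=\Ex[Y(a)|X=x]$, $\tau=\gamma_1-\gamma_0$, $e_a(x)=\Pr(D=a|X=x)$ and $e=e_1$. For a possibly data-dependent function $f$, $Pf$ is its integral under the law of $X$ and $\|f\|_1=P|f|$. On $\mathbb{R}^d$, $\|\cdot\|$ is the maximum norm.

A policy is a map $\pi:[0,1]^d\to[0,1]$ giving treatment probabilities. It is deterministic if it takes values in $\{0,1\}$. Under $\pi$, a person with circumstances $x$ has opportunity $\gamma_\pi(x)=\gamma_0(x)+\pi(x)\tau(x)$. Let $S_\pi(y)=\Pr(\gamma_\pi(X)>y)$. For an integer $k\ge1$ and a function $U$ with a positive Lipschitz derivative on $[0,1]$, define
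\[
W_{k,U}(\pi)=\int_0^1S_\pi(y)^k\,U'(y)\,dy .
\]

\begin{example}[IOp Gini]
With $k=2$ and $U'=1$, and $X'$ an independent copy of $X$, we get
\[
W(\pi)=\Ex\min\{\gamma_\pi(X),\gamma_\pi(X')\}=\Ex[\gamma_\pi(X)]\,\bigl(1-\mathrm{Gini}(\gamma_\pi(X))\bigr).
\]
This is Example 3 in Terschuur (2025), and $W$ always denotes this SWF. Larger $k$ give the extended Gini family. $\blacksquare$
\end{example}

\begin{example}[Additive and IOp Atkinson]
With $k=1$, welfare is $\Ex[U(\gamma_\pi(X))]-U(0)$. It is additive if $U'=1$. It is of Atkinson type, for an income floor $y_0>0$, if $U'(y)=(y_0+y)^{-\theta}$. $\blacksquare$
\end{example}

Every comparison under these SWFs is exactly a weighted average of treatment effects.

\begin{proposition}\label{prop:lin}
For deterministic $\pi$ and $q$, $W_{k,U}(\pi)-W_{k,U}(q)=P[w\tau(\pi-q)]$, where
\[
w(x)=\int_0^1\phi\bigl(\gamma_0(x)+t\tau(x)\bigr)dt,\qquad \phi=U'\sum_{i=0}^{k-1}S_\pi^{\,i}S_q^{\,k-1-i}.
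\]
\end{proposition}

Let $\Pi$ be a class of deterministic policies with VC dimension at most $V\ge1$, taken countable to avoid questions of measurability. A \emph{rule} $\hat\pi$ maps the data, and possibly independent random draws, to a policy. Its regret is
\[
\Reg(\hat\pi)=\Ex\Bigl[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Bigr].
\]
A rule is \emph{in-class} if it takes values in the convex hull of $\Pi$. This covers EWM with any welfare estimator or penalty, as well as lotteries over $\Pi$.

\section{Policy learning with randomized patches}\label{sec:rule}

Let $\ell=\log n$ and let $\Q_j$ be the partition of $[0,1]^d$ into cubes of side $h_j=2^{-j}$. Let $j_0$ and $\ju$ be the smallest integers with $h_{j_0}\le n^{-1/(2s+d)}$ and $h_{\ju}\le n^{-1/d}$. Set
\[
\rho=\ell\, n^{-s/(2s+d)},\qquad b_j=\ell^3\sqrt{h_j^d/n},\qquad \varepsilon_n=\ell^4\sqrt{V/n}.
\]
Split the sample into three parts of size $\lfloor n/3\rfloor$.

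The first part gives the first steps. On each cube of $\Q_{j_0}$, let $\hat\gamma_a$ be the mean outcome in arm $a$, or zero if there is no observation. Let $\hat e=\hat e_1=1-\hat e_0$ be any propensity score estimator with values in $[\kappa,1-\kappa]$, where $\kappa$ is the overlap bound below. In an experiment, take $\hat e=e$. Put $\hat\gamma^*=\max(\hat\gamma_0,\hat\gamma_1)$ and let $\hat u(x)$ be the share of the first part with $\hat\gamma^*(X_i)>\hat\gamma^*(x)$. The sign of the effect is in doubt on
\[
A_0=\{x:|\hat\gamma_1(x)-\hat\gamma_0(x)|\le2\rho\}.
\]
For a policy $q$, let $q^\circ$ equal $q$ on $A_0$ and $\ind(\hat\gamma_1>\hat\gamma_0)$ elsewhere. For the remaining observations define the doubly robust scores
\[
\Gamma_{ai}=\hat\gamma_a(X_i)+\frac{\ind(D_i=a)}{\hat e_a(X_i)}\bigl(Y_i-\hat\gamma_a(X_i)\bigr),\qquad\Gamma_i=\Gamma_{1i}-\Gamma_{0i}.
\]

The procedure $\textsc{Patch}(A,\omega,\jl)$ takes a region $A$, a level $\jl\le\ju$ and working weights $\omega:[0,1]^d\to[0,2]$, all determined by the first part. The weights vanish off $A$ and are constant on $Q\cap A$ for each $Q\in\Q_{\jl}$.

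The procedure starts from a policy $q_0\in\Pi$ maximizing the average of $\omega(X_i)\Gamma_i\pi(X_i)$ over the second part. It cuts the third part into $2T$ folds of size $m=\lfloor n/(6T)\rfloor$, where $T=\lceil\log_2n\rceil$. Round $t=1,\dots,T$ uses two fresh folds and the incumbent $q=q_{t-1}$.
\begin{enumerate}
\item For $\jl\le j\le\ju$, the \emph{cells of level $j$} are the nonempty sets $B=Q\cap A\cap\{q=a\}$ with $Q\in\Q_j$ and $a\in\{0,1\}$. Draw for each an independent threshold $\xi_B$, uniform on $[-b_j,b_j]$.
\item For $\pi\in\Pi$, let $\hat r_B(\pi)$ be the average of $\Gamma_i\,(\pi-q)(X_i)\ind_B(X_i)$ over the first fold. The \emph{patch} $q^{\pi,j}$ equals $\pi$ on the cells of level $j$ with $\hat r_B(\pi)>\xi_B$, and equals $q$ elsewhere.
\item On the second fold, maximize over $(\pi,j)$ the average of $\omega(X_i)\Gamma_i\,(q^{\pi,j}-q)(X_i)$. If the maximum is at least $2^t\varepsilon_n$, let $q_t$ be the best patch and continue. Otherwise stop.
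\end{enumerate}
The output $\hat q$ is the last incumbent. For the IOp Gini SWF I use
\begin{equation}\label{eq:rule}
\hat\pi=\hat q^{\,\circ},\qquad \hat q=\textsc{Patch}(A_0,\,2\hat u\ind_{A_0},\,j_0).
\end{equation}
This rule returns a deterministic policy. It never estimates $W$ and it does not use $\alpha$.

A second rule does not use the SWF either. Cut $[0,1]$ into intervals of length $\ell^{-6}$, and cut $[1/n,1]$ along a geometric grid of ratio $1+\ell^{-6}$. Divide $A_0$ into \emph{bands} according to the position of $\hat\gamma^*$ in the first grid and of $\hat u$ in the second, treating $\hat u=0$ as a separate position. There are $O(\ell^{13})$ bands. On each band $A$, let $\hat q$ be the output of $\textsc{Patch}(A,\ind_A,0)$, and set $\hat\pi_{\rm all}=\hat q^{\,\circ}$.

\section{Asymptotic statistical guarantees}\label{sec:guar}

\subsection{Conditions on the distribution}

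Fix $s,\alpha\in(0,1]$, $\kappa\in(0,1/2]$ and $L\ge12$.

\begin{assumption}\label{a1}
$(Y(0),Y(1))\perp D\,|\,X$ and $\kappa\le e\le1-\kappa$.
\end{assumption}
\begin{assumption}\label{a2}
$X$ has a density with values in $[1/L,L]$, and $|\gamma_a(x)-\gamma_a(x')|\le L\|x-x'\|^s$ for $a=0,1$.
\end{assumption}
\begin{assumption}\label{a3}
$\Pr(\gamma_a(X)\in I)\le L|I|^\alpha$ for $a=0,1$ and every interval $I$.
\end{assumption}

Under Assumption \ref{a2} the first step converges at the rate $n^{-s/(2s+d)}$, up to a logarithm. Assumption \ref{a3} is a margin condition that limits near-ties in opportunities. For $\alpha=1$ it asks for a bounded density. Unlike the margin condition of Audibert and Tsybakov (2007), it does not keep $\tau$ away from zero. The class $\Pi$ need not contain the first-best policy.

The constants $c,C>0$ depend only on $(d,s,\alpha,\kappa,L)$ and may change between lines. Statements are for $n$ larger than such a constant. In the upper bounds, $\Pi$ and $V$ may depend on $n$.

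\subsection{Upper bounds}

The next three lemmas concern one run of $\textsc{Patch}(A,\omega,\jl)$, conditional on the first part of the sample. Let $g(x)=\Ex[\Gamma_i|X_i=x]$ and
\[
\Phi(q)=P[\omega gq],\qquad R_0=\sup_{\pi\in\Pi}\Phi(\pi)-\Phi(q_0).
\]
For a cell $B$ built from $q$, let $\omega_B$ be the value of $\omega$ on $B$ and $r_B=P[g(\pi-q)\ind_B]$. The heterogeneity that can be exploited at level $j$ is
\[
H_j(\pi,q)=\sum_{B\text{ of level }j}\omega_B\min\{r_B^2/b_j,\ |r_B|\}.
\]
A patch earns a fixed share of $H_j$ on top of what a coin toss between $\pi$ and $q$ would earn.

\begin{lemma}\label{lem:gain}
Fix $\pi\in\Pi$, a level $j$ and a round with incumbent $q$. Conditional on the past, with probability at least $1-n^{-2}$,
\[
\Phi(q^{\pi,j})-\Phi(q)\ge\tfrac12[\Phi(\pi)-\Phi(q)]+\tfrac18H_j(\pi,q)-\varepsilon_n .
\]
\end{lemma}

The acceptance threshold doubles in each round. So when the procedure stops, whatever is left to exploit is dominated by the lead it has already built.

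\begin{lemma}\label{lem:stop}
Fix $\pi\in\Pi$ and let $\Delta=\Phi(\hat q)-\Phi(\pi)+R_0$. With probability at least $1-1/n$, $\Delta\ge0$ and $H_j(\pi,\hat q)\le32(\Delta+\varepsilon_n)$ for all $\jl\le j\le\ju$.
\end{lemma}

This lead pays for errors in the weights.

\begin{lemma}[Robustness to wrong weights]\label{lem:rob}
On the event of Lemma \ref{lem:stop}, the following holds for all $J\in[\jl,\ju]$, all $\delta_{\jl}\ge\dots\ge\delta_{J+1}>0$ and all functions $w$. Suppose that $|w-\omega|\le\delta_{\jl}$ on $A$, and that $w$ varies by at most $\delta_{j+1}$ on $Q\cap A$ for all $Q\in\Q_j$, $\jl\le j\le J$. Let $A^-=A\cap\{\omega<\ell^5\delta_{\jl}\}$. Then
\begin{align*}
P[\ind_Aw\tau(\pi-\hat q)]\le R_0+C\Bigl\{&\sqrt{V/n}+\|g-\tau\|_1+\delta_{\jl}P[|\tau|\ind_{A^-}]\\
&+\delta_Jh_J^s+\ell^5\sum_{j=\jl}^J\delta_j^2b_j\sum_{Q\in\Q_j^+}\omega_Q^{-1}\Bigr\},
\end{align*}
where $\Q_j^+$ is the set of cubes in $\Q_j$ that meet $A\setminus A^-$, and $\omega_Q$ is the value of $\omega$ on $Q\cap A$.
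\end{lemma}

Applying Lemma \ref{lem:rob} to the weights of Proposition \ref{prop:lin} gives the main upper bound.

\begin{theorem}\label{thm:up}
Under Assumptions \ref{a1}--\ref{a3}, the rule (\ref{eq:rule}) satisfies
\begin{equation}\label{eq:up}
\Reg(\hat\pi)\le C\Bigl(\sqrt{V/n}+\ell^{12}n^{-\nu}+\rho\,\Ex\|\hat e-e\|_1\Bigr).
\end{equation}
In particular, if $e$ is known and $\alpha s>d/4$, then $\Reg(\hat\pi)\le C\sqrt{V/n}$.
\end{theorem}

The last term in (\ref{eq:up}) is the usual product of nuisance errors. The proof bounds the positive part of the welfare shortfall, so the result does not rest on gains in some samples offsetting losses in others. Not knowing the SWF costs only logarithms.

\begin{theorem}\label{thm:all}
Under Assumptions \ref{a1}--\ref{a3}, for every $(k,U)$,
\[
\Ex\Bigl[\sup_{\pi\in\Pi}W_{k,U}(\pi)-W_{k,U}(\hat\pi_{\rm all})\Bigr]
\]
is at most $\ell^{13}$ times the right side of (\ref{eq:up}), with constants that also depend on $(k,U)$.
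\end{theorem}

For comparison, the locally robust score in Proposition 4.3 of Terschuur (2025) can be written as
\[
\hat\Gamma_{ij}(\pi)=\tfrac12(1-\hat s_{ij})\Gamma_{\pi(X_i),i}+\tfrac12(1+\hat s_{ij})\Gamma_{\pi(X_j),j},
\]
where $\hat s_{ij}$ is the sign of $\hat\gamma_{\pi(X_i)}(X_i)-\hat\gamma_{\pi(X_j)}(X_j)$. Let $\hat\pi_{\rm LR}\in\Pi$ maximize its average over all pairs outside the first part of the sample.

\begin{proposition}\label{prop:lr}
Under Assumptions \ref{a1}--\ref{a3},
\[
\Reg(\hat\pi_{\rm LR})\le C\bigl(\sqrt{V/n}+\ell^{2}n^{-\nu_{\rm in}}+\rho\,\Ex\|\hat e-e\|_1\bigr).
\]
\end{proposition}

\subsection{Lower bounds}

Let $\mathcal{P}$ be the set of distributions that satisfy Assumptions \ref{a1}--\ref{a3} with $e\equiv1/2$. Write $0$ and $1$ for the policies that treat no one and everyone.

\begin{theorem}\label{thm:low}
Fix any VC class $\Pi$ containing $0$ and $1$. For all large $n$,
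\begin{align}
\inf_{\text{all }\tilde\pi}\ \sup_{\mathcal P}\Reg(\tilde\pi)&\ge c\,\bigl(n^{-1/2}+\ell^{-13}n^{-\nu}\bigr),\label{eq:lowall}\\
\inf_{\text{in-class }\tilde\pi}\ \sup_{\mathcal P}\Reg(\tilde\pi)&\ge c\,\bigl(n^{-1/2}+\ell^{-9}n^{-\nu_{\rm in}}\bigr).\label{eq:lowin}
\end{align}
The right side of (\ref{eq:lowin}) also bounds from below the worst-case mean absolute error of every estimator of $W(1)-W(0)$. The bounds hold even if $X$ is known to be uniform and $Y$ binary.
\end{theorem}

\begin{corollary}
For any such $\Pi$ and up to powers of $\log n$, the minimax regret over $\mathcal P$ is $n^{-\min(1/2,\,\nu)}$, and the in-class minimax regret is $n^{-\min(1/2,\,\nu_{\rm in})}$. The first is polynomially smaller than the second if and only if $\alpha s<d/2$.
\end{corollary}

For $\alpha=1$, $s>d/2$ means that $s/(2s+d)>1/4$, and $s>d/4$ means that $s/(2s+d)>1/6$. These are the two first-step thresholds in the abstract.

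\section{Illustration}\label{sec:ill}

Take Lipschitz conditional means and a bounded density of opportunities, so $s=\alpha=1$. Table \ref{tab} reports the exponents of $1/n$. With three continuous circumstances, no method can decide between universal preschool and no preschool with regret much below $n^{-2/5}$. No method can estimate the welfare difference more accurately either. Yet (\ref{eq:rule}) comes within $O(n^{-1/2})$ of the better of the two.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}\toprule
Number of circumstances $d$&2&3&4&6&8\\\midrule
First-step error&1/4&1/5&1/6&1/8&1/10\\
Minimax regret, in-class rules&1/2&2/5&1/3&1/4&1/5\\
Minimax regret, all rules&1/2&1/2&1/2&1/3&1/4\\\bottomrule
\end{tabular}
\caption{\small Exponents for $s=\alpha=1$.}\label{tab}
\end{table}

In his preschool application, Terschuur (2025) finds that the estimated additive and IOp rules coincide, and notes that this is special to the data. Theorem \ref{thm:all} gives a general counterpart. Planners with different aversions to IOp may disagree on the best policy in $\Pi$, but one rule comes close to each planner's favorite.

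\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Auxiliary lemmas}

Besides the inequalities of Hoeffding, Bernstein, Pinsker and Dvoretzky--Kiefer--Wolfowitz (DKW), I use three standard facts. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions and $\zeta$ a bounded function. Let $Z$ be the supremum over $f\in\mathcal F$ of the absolute difference between the average of $\zeta f$ over $m$ i.i.d.\ observations and its mean.
\begin{enumerate}
\item[(F1)] If $VC(\mathcal F)\le V$, then $\Ex Z\le C\|\zeta\|_\infty\sqrt{V/m}$ (Kitagawa and Tetenov, 2018, Lemma A.4).
\item[(F2)] If $\mathcal F$ induces at most $M$ patterns on any $m$ points, then $Z\le C\|\zeta\|_\infty\sqrt{\log(2M/p)/m}$ with probability at least $1-p$ (Wainwright, 2019, Chapter 4).
\item[(F3)] If $VC(\mathcal F)\le V$, then $\mathcal F$ induces at most $(m+1)^V$ patterns on $m$ points (Sauer's lemma). Under any probability measure it has an $L_1$ net of radius $t\le1$ and log-cardinality at most $CV\log(2/t)$ (Haussler, 1995).
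\end{enumerate}

Let $\gamma^*=\max(\gamma_0,\gamma_1)$, let $S^*$ be the survival function of $\gamma^*(X)$, and put $u(x)=S^*(\gamma^*(x))$.

\begin{lemma}\label{lem:first}
For every deterministic $q$, $|S_q(y)-S_q(y')|\le2L|y-y'|^\alpha$. Also, $u(X)$ is uniform on $[0,1]$ and $|u(x)-u(x')|\le C\|x-x'\|^{\alpha s}$. With probability at least $1-1/n$, the first part of the sample satisfies:
\begin{enumerate}
\item[(i)] $\|\hat\gamma_a-\gamma_a\|_\infty\le\rho$, $\|\hat u-u\|_\infty\le C\rho^\alpha$ and $\|g-\tau\|_1\le C\rho\|\hat e-e\|_1$;
\item[(ii)] $|\tau|\le4\rho$ on $A_0$, and $W_{k,U}(q^\circ)\ge W_{k,U}(q)$ for every $q$;
\item[(iii)] if $q$ is deterministic, $x\in A_0$ and $y$ lies between $\gamma_0(x)$ and $\gamma_1(x)$, then $|y-\hat\gamma^*(x)|\le5\rho$ and $|S_{q^\circ}(y)-\hat u(x)|\le C\rho^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\{\gamma_q\in I\}$ is contained in $\{\gamma_0\in I\}\cup\{\gamma_1\in I\}$, which gives the first claim. Applied to $q=\ind(\tau>0)$, it shows that $S^*$ is H\"older continuous. The claims on $u$ follow.

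(i) By Bernstein's inequality, with probability at least $1-n^{-2}$ every cube of $\Q_{j_0}$ holds at least $cn^{2s/(2s+d)}$ observations from each arm. Hoeffding's inequality, conditional on the $(X_i,D_i)$, then gives
\[
\|\hat\gamma_a-\gamma_a\|_\infty\le Lh_{j_0}^s+C\sqrt\ell\,n^{-s/(2s+d)}\le\rho
\]
outside an event of probability $n^{-2}$. So $\hat u(x)$ lies between the values at $\gamma^*(x)\pm2\rho$ of the empirical survival function of the $\gamma^*(X_i)$. By DKW, that function is uniformly within $\rho$ of $S^*$ outside an event of probability $n^{-2}$. This bounds $\hat u-u$. The last bound follows from
\begin{equation}\label{eq:dr}
\Ex[\Gamma_{ai}|X_i=\cdot\,]-\gamma_a=(e_a/\hat e_a-1)(\gamma_a-\hat\gamma_a).
\end{equation}

(ii) The bound on $\tau$ follows from (i). Off $A_0$, $\hat\gamma_1-\hat\gamma_0$ has the sign of $\tau$, so $\gamma_{q^\circ}=\gamma^*\ge\gamma_q$ there.

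(iii) By (ii), $\|\gamma_{q^\circ}-\gamma^*\|_\infty\le4\rho$, so $\|S_{q^\circ}-S^*\|_\infty\le C\rho^\alpha$. Also $|y-\gamma^*(x)|\le4\rho$. Now use (i).
\end{proof}

\begin{lemma}\label{lem:exp}
If $\gamma_0(X)$ has a density bounded by $M$ and $|\tau|\le\beta$, then every policy $q$ satisfies
\[
\bigl|W(q)-W(0)-2P[S_0(\gamma_0)\tau q]\bigr|\le8M\beta^2 .
\]
\end{lemma}

\begin{proof}
Let primes denote evaluation at $X'$. If $|\gamma_0-\gamma_0'|>2\beta$, then
\[
\min(\gamma_q,\gamma_q')-\min(\gamma_0,\gamma_0')=q\tau\,\ind(\gamma_0<\gamma_0')+q'\tau'\,\ind(\gamma_0'<\gamma_0).
\]
The other case has probability at most $4M\beta$, and both sides are always at most $\beta$ in absolute value. Take expectations.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
We have $U'(S_\pi^k-S_q^k)=\phi\,(S_\pi-S_q)$. By Fubini's theorem, the integral of this function is $\Ex\int_{\gamma_q(X)}^{\gamma_\pi(X)}\phi(y)dy$. For deterministic policies the inner integral equals $(\pi-q)\int_{\gamma_0}^{\gamma_1}\phi=(\pi-q)\tau w$.
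\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Write $b=b_j$, $h=h_j$ and $\hat r_B=\hat r_B(\pi)$. There are at most $2h^{-d}\le Cn$ cells, and $m\ge cn/\ell$. Each $\hat r_B$ is an average of bounded variables with mean $r_B$ and second moment at most $Ch^d$. Since $\min(mb^2/h^d,mb)\ge c\ell^2$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\max_B|\hat r_B-r_B|\le b/4
\end{equation}
outside an event of probability $n^{-3}$. Assume (\ref{eq:bern}).

The gain is $\Phi(q^{\pi,j})-\Phi(q)=\sum_B\omega_Br_B\ind(\hat r_B>\xi_B)$. Given the fold, the indicators are independent, and their means $p_B$ equal $1/2+\hat r_B/(2b)$ truncated to $[0,1]$. An indicator is random only if $|\hat r_B|<b$, and then $|r_B|\le5b/4$. By Hoeffding's inequality, outside an event of probability $n^{-3}$ the gain is within $Cb\sqrt{\ell h^{-d}}=C\ell^{7/2}/\sqrt n$ of
\[
\sum_B\omega_Br_Bp_B=\tfrac12[\Phi(\pi)-\Phi(q)]+\sum_B\omega_Br_B(p_B-\tfrac12).
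\]

If $|r_B|>b/2$, then $\hat r_B$ has the sign of $r_B$ and $|\hat r_B|\ge b/4$. Hence $r_B(p_B-\frac12)\ge|r_B|/8$.

If $|r_B|\le b/2$, there is no truncation. These cells contribute $\sum_{|r_B|\le b/2}\omega_Br_B\hat r_B/(2b)$. The cells are disjoint and $|\omega_Br_B/(2b)|\le1/2$, so this sum is an average of $m$ i.i.d.\ variables bounded by $C$. Outside an event of probability $n^{-3}$, it is within $C\ell/\sqrt n$ of its mean $\sum_{|r_B|\le b/2}\omega_Br_B^2/(2b)$.

Adding the two kinds of cells proves the lemma, because $C\ell^{7/2}/\sqrt n\le\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
Condition on the past, on the first fold of a round and on its thresholds. The values of $q^{\pi',j}$ at $m$ new points are determined by $j$ and by the values of $\pi'$ at those points and on the first fold. By (F3), the patches induce at most $(\ju+1)(2m+1)^V$ patterns. By (F2), outside an event of probability $n^{-2}$, all estimated gains in the round are within $C\ell\sqrt{V/n}\le\varepsilon_n$ of the true gains in $\Phi$.

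There are $O(\ell)$ rounds and levels. So with probability at least $1-1/n$, this holds in every round that is reached, and Lemma \ref{lem:gain} holds for $\pi$ at every level of every such round.

Estimated gains are bounded and $2^T\varepsilon_n\ge\sqrt n$, so the procedure stops in some round $t$, with $\hat q=q_{t-1}$. An accepted round $t'$ raises $\Phi$ by at least $(2^{t'}-1)\varepsilon_n>0$. Therefore
\[
0\le(2^{t-1}-1)\varepsilon_n\le\Phi(\hat q)-\Phi(q_0)\le\Delta .
\]
In round $t$, every patch has a true gain of at most $(2^t+1)\varepsilon_n\le2\Delta+3\varepsilon_n$. Since $\Phi(\hat q)-\Phi(\pi)\le\Delta$, Lemma \ref{lem:gain} gives $\frac18H_j(\pi,\hat q)\le\frac52\Delta+4\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rob}]
Let $f=\tau(\pi-\hat q)$ and $A^+=A\setminus A^-$. Then
\begin{equation}\label{eq:split}
P[\ind_Awf]\le R_0-\Delta+2\|g-\tau\|_1+\delta_{\jl}P[|\tau|\ind_{A^-}]+P[\ind_{A^+}(w-\omega)f],
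\end{equation}
because $P[\omega g(\pi-\hat q)]=R_0-\Delta$. If $A^+$ is empty we are done. Otherwise $\delta_{\jl}\le2\ell^{-5}$, so $\sum_j\delta_j\le1$.

Build the cells from $\hat q$. Each lies in $A^+$ or in $A^-$. Let $\mathcal B_j$ be the set of cells of level $j$ in $A^+$. On each $Q\cap A$ with $Q\in\Q_j$, let $w_j$ be the value of $w$ at one point of that set. Then
\[
w-\omega=(w_{\jl}-\omega)+\sum_{j=\jl+1}^J(w_j-w_{j-1})+(w-w_J).
\]
The term of level $j$ is constant on the cells of that level and bounded by $\delta_j$. The last term is bounded by $\delta_J$.

On a cell $B$ of level $J$, $\pi-\hat q$ does not change sign, because $\hat q$ is constant there. If $\tau$ does not change sign either, then $P[|f|\ind_B]=|P[f\ind_B]|$. If it does, then $|\tau|\le2Lh_J^s$ on $B$. Finally, $\sum_{B\in\mathcal B_j}|P[f\ind_B]-r_B|\le\|g-\tau\|_1$ for each $j$. Together these give
\begin{equation}\label{eq:chain}
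P[\ind_{A^+}(w-\omega)f]\le2\sum_{j=\jl}^J\sum_{B\in\mathcal B_j}\delta_j|r_B|+2\|g-\tau\|_1+2L\delta_Jh_J^s .
\end{equation}

For $B\in\mathcal B_j$,
\[
\delta_j|r_B|\le\ell^{-5}\omega_B\min\{r_B^2/b_j,|r_B|\}+\ell^5\delta_j^2b_j/\omega_B .
\]
If $|r_B|\ge b_j$, this holds because $\delta_j\le\ell^{-5}\omega_B$. Otherwise it is the inequality of arithmetic and geometric means. By Lemma \ref{lem:stop}, the first terms contribute to (\ref{eq:chain}) at most
\[
64(\ju+1)\ell^{-5}(\Delta+\varepsilon_n)\le\Delta+C\sqrt{V/n}.
\]
The $\Delta$ cancels against $-\Delta$ in (\ref{eq:split}). Each cube contains at most two cells, so the second terms give the last sum in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $J$ be the smallest integer with $h_J\le n^{-1/(d+2s(1-\alpha))}$, so that $j_0\le J\le\ju$. Put $\Lambda_j=h_j^{2\alpha s}(nh_j^d)^{-1/2}$. Both $\Lambda_J$ and $h_J^{s(1+\alpha)}$ are of order $n^{-\nu}$. If $\alpha s\le d/4$, then $\Lambda_j$ is nondecreasing in $j$. Otherwise it decreases from $\Lambda_0=n^{-1/2}$, and $\Lambda_{j_0}\le n^{-1/2-c}$. In both cases
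\begin{equation}\label{eq:lam}
\ell^{12}\max_{j_0\le j\le J}\Lambda_j\le C(n^{-1/2}+\ell^{12}n^{-\nu}).
\end{equation}

Fix $\pi\in\Pi$ with welfare within $1/n$ of the supremum. The events of Lemmas \ref{lem:stop} and \ref{lem:first} fail with probability at most $2/n$, and $0\le W\le1$, so we may work on them. By Lemma \ref{lem:first}(ii) and Proposition \ref{prop:lin},
\[
W(\pi)-W(\hat\pi)\le W(\pi^\circ)-W(\hat q^{\,\circ})=P[\ind_{A_0}w\tau(\pi-\hat q)],
\]
where $w$ is built from $\phi=S_{\pi^\circ}+S_{\hat q^\circ}$. By Lemma \ref{lem:first}, $|w(x)-w(x')|\le C\|x-x'\|^{\alpha s}$. On $A_0$, both $|w-\omega|$ and $|\omega-2u|$ are at most $C\rho^\alpha$.

Take $\delta_j=C\ell h_j^{\alpha s}$, with $C$ large enough that these last two differences are at most $\delta_{j_0}$ and Lemma \ref{lem:rob} applies. I bound its terms in turn.

By (F1), $\Ex R_0\le C\sqrt{V/n}$. Lemma \ref{lem:first}(i) bounds $\|g-\tau\|_1$. Also $\delta_Jh_J^s\le C\ell n^{-\nu}$.

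On $A^-$ we have $u\le C\ell^5\delta_{j_0}$ and $|\tau|\le4\rho\le4\ell(nh_{j_0}^d)^{-1/2}$. Since $u(X)$ is uniform,
\[
\delta_{j_0}P[|\tau|\ind_{A^-}]\le C\ell^5\delta_{j_0}^2\rho\le C\ell^8\Lambda_{j_0}.
\]

The set $A_0\setminus A^-$ is a union of cubes of $\Q_{j_0}$. On it, $\omega\ge\delta_{j_0}$ and $\omega\ge2u-\delta_{j_0}$, so $\omega\ge\max(u,\delta_{j_0})$. Hence
\[
\sum_{Q\in\Q_j^+}\omega_Q^{-1}\le Lh_j^{-d}\int_0^1\frac{dv}{\max(v,\delta_{j_0})}\le C\ell h_j^{-d}.
\]
The last term in Lemma \ref{lem:rob} is therefore at most $C\ell^{11}\sum_{j=j_0}^J\Lambda_j$. There are $O(\ell)$ levels, so (\ref{eq:lam}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Keep $J$ and $\Lambda_j$. The previous proof also shows that $\max_{0\le j\le J}\Lambda_j\le C(n^{-1/2}+n^{-\nu})$. Fix $\pi\in\Pi$ within $1/n$ of optimal for $W_{k,U}$. Work on the event of Lemma \ref{lem:first} and on the events of Lemma \ref{lem:stop} for all bands.

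The function $\hat u$ is a nonincreasing function of $\hat\gamma^*$. The number of nonempty bands is therefore at most the total number of positions in the two grids, which is $O(\ell^7)$. The events above fail with probability $O(\ell^7/n)$.

As before, the welfare shortfall is at most $1/n$ plus the sum over bands $A$ of $P[\ind_Aw\tau(\pi-\hat q)]$. Here $w$ comes from Proposition \ref{prop:lin} for $(\pi^\circ,\hat q^{\,\circ})$. For a band $A$, let $y_A$ be a value of $\hat\gamma^*$ on $A$. Let $u_A=\min_A\hat u$ if $k\ge2$, and $u_A=1$ if $k=1$.

Bands with $u_A<\ell^6\rho^\alpha$ occur only if $k\ge2$. On them, $u$ and $w$ are at most $C\ell^6\rho^\alpha$. Together they contribute at most $C\ell^{12}\rho^{1+2\alpha}\le C\ell^{15}\Lambda_{j_0}$, which (\ref{eq:lam}) covers.

On any other band, put $w_A=kU'(y_A)u_A^{k-1}\le Cu_A$. By Lemma \ref{lem:first}(iii), at the arguments entering $w(x)$ for $x\in A$, each survival function in $\phi$ equals $u_A(1+O(\ell^{-6}))$ and $U'$ equals $U'(y_A)(1+O(\ell^{-6}))$. So $w/w_A=1+O(\ell^{-6})$ on $A$. Across $Q\cap A$ with $Q\in\Q_j$, each of these factors changes by a relative amount of at most $Ch_j^{\alpha s}/u_A$. Thus Lemma \ref{lem:rob} applies to $w/w_A$ with
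\[
\delta_j=\min\{\ell^{-5},\,Ch_j^{\alpha s}/u_A\},
\]
and $A^-$ is empty.

A cube of $\Q_j$ that meets $A$ lies in $\{u\le C(u_A+h_j^{\alpha s})\}$. So there are at most $Ch_j^{-d}(u_A+h_j^{\alpha s})$ such cubes. Considering separately $u_A\ge h_j^{\alpha s}$ and $u_A<h_j^{\alpha s}$ gives $w_A\delta_j^2(u_A+h_j^{\alpha s})\le Ch_j^{2\alpha s}$. Also $w_A\delta_Jh_J^s\le Cn^{-\nu}$. The band thus contributes at most
\[
C\Bigl(R_0+\sqrt{V/n}+\|g-\tau\|_1+n^{-\nu}+\ell^8\sum_{j=0}^J\Lambda_j\Bigr).
\]
The last term needs a sharper count when summed over bands. By the choice of $\delta_j$, we also have $w_A\delta_j^2(u_A+h_j^{\alpha s})\le C\ell^{-10}$. So $\Lambda_j$ may be replaced by $\Lambda_j'=\min(h_j^{2\alpha s},\ell^{-10})(nh_j^d)^{-1/2}$. We treat two cases.

If $\alpha s\le d/4$, then $\sum_j\Lambda_j\le C\ell n^{-\nu}$, and the total over bands is at most $C\ell^{16}n^{-\nu}$. This is within the claimed bound.

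If $\alpha s>d/4$, I sum the last term of Lemma \ref{lem:rob} over bands before bounding it. Let $N_{j,A}$ be the number of cubes of $\Q_j$ that meet $A$. Since $w_A\delta_j^2\le C\min(\ell^{-10}u_A,\,h_j^{2\alpha s}/u_A)\le C\ell^{-5}h_j^{\alpha s}$, we need to bound
\[
\ell^5\sum_{j=0}^Jb_j\sum_Aw_A\delta_j^2N_{j,A}.
\]
Fix $j\le j_0$ and a cube $Q\in\Q_j$, and put $\eta=\ell h_j^{\alpha s}$, so that $\rho^\alpha\le C\eta$. On $Q$, both $\hat\gamma^*$ and $\hat u$ vary by at most $C\eta$. Let $u_Q=\sup_Qu$.

If $u_Q\ge C\eta$ with $C$ large, then $\hat u$ is of order $u_Q$ on $Q$, and $Q$ meets at most $C(1+\ell^6\eta/u_Q)$ bands. Each has $w_A\delta_j^2\le C\min(h_j^{2\alpha s}/u_Q,\,\ell^{-5}h_j^{\alpha s})$. So the sum of $w_A\delta_j^2$ over these bands is at most $C\ell^2h_j^{2\alpha s}/u_Q$. Summing over such cubes, and using that $u(X)$ is uniform, gives at most $C\ell^3h_j^{2\alpha s-d}$.

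There are at most $C\eta h_j^{-d}$ other cubes. Each meets $O(\ell^7)$ bands, so together they also give at most $C\ell^3h_j^{2\alpha s-d}$.

The levels $j\le j_0$ therefore contribute at most $C\ell^{11}\sum_j\Lambda_j\le C\ell^{11}n^{-1/2}$, since $\Lambda_j$ decreases geometrically. The levels $j>j_0$ contribute at most $C\ell^{16}\Lambda_{j_0}\le Cn^{-1/2}$, by the bound for a single band.

In both cases, summing the remaining terms over the $O(\ell^7)$ bands and taking expectations gives the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lr}]
Condition on the first part and work on the event of Lemma \ref{lem:first}. By (\ref{eq:dr}), replacing $\Gamma_{ai}$ by $\gamma_a(X_i)$ changes $\Ex\hat\Gamma_{ij}(\pi)$ by at most $C\rho\|\hat e-e\|_1$. After this replacement the mean exceeds $W(\pi)$ by $\frac12\Ex[|Z|-\hat s_{ij}Z]$, where $Z=\gamma_\pi(X_i)-\gamma_\pi(X_j)$. The sign $\hat s_{ij}$ is correct unless $|Z|\le2\rho$, which has probability at most $C\rho^\alpha$. So this bias is at most $C\rho^{1+\alpha}\le C\ell^2n^{-\nu_{\rm in}}$.

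The kernel $\hat\Gamma_{ij}(\pi)$ is symmetric. It is a sum of four fixed bounded functions, multiplied by the indicators $\ind(\pi(X_i)=a,\pi(X_j)=b)$. By (F3), each of these four classes of indicators has VC dimension at most $CV$. As in Terschuur (2025), write the U-statistic as an average of i.i.d.\ means (Hoeffding, 1963). Jensen's inequality and (F1) bound its expected uniform deviation by $C\sqrt{V/n}$. Regret is at most twice the expected uniform error of the criterion.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Throughout, $X$ is uniform, $e\equiv1/2$, outcomes are Bernoulli and $\sigma$ is a uniform random sign. Let $\mathbb P_\pm$ be the laws of the data given $\sigma=\pm1$. For any fixed $f\ge0$ with $\mu=Pf$ and any rule $\tilde\pi$,
\begin{equation}\label{eq:test}
\Ex\,P\bigl[\sigma f\,(\ind(\sigma=1)-\tilde\pi)\bigr]\ge\frac\mu2\bigl(1-TV(\mathbb P_+,\mathbb P_-)\bigr).
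\end{equation}
The constant policy $\ind(\sigma=1)$ belongs to $\Pi$ and serves as the comparator.

\medskip\noindent\emph{Step 0: the term $n^{-1/2}$.} Take $\gamma_0=(1+x_1)/4$ and $\tau\equiv\sigma\beta$ with $\beta=1/(10\sqrt n)$. Pinsker's inequality gives $TV(\mathbb P_+,\mathbb P_-)\le1/2$. Apply Lemma \ref{lem:exp} and (\ref{eq:test}) with $f=2\beta S_0(\gamma_0)$, so that $\mu=\beta$. The average regret is at least $\beta/4-C\beta^2$.

It remains to prove (\ref{eq:lowall}) when $\alpha s\le d/4$ and (\ref{eq:lowin}) when $\alpha s<d/2$. Let $K=\lceil\ell\rceil$, and let $h$ be the largest power of $1/2$ such that
\[
nh^{d+2s(1-\alpha)}\le K^{-8}\ \text{ for (\ref{eq:lowall})},\qquad nh^{d+2s}\le1\ \text{ for (\ref{eq:lowin})}.
\]
Put $\eta=h^s$. In both cases $nh^d\eta^2\le1$ and $h^{d/2}\le n^{-c}\eta^\alpha$. Let $N$ be the largest power of two with $N\le\eta^{-\alpha}/4$, and set
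\[
\epsilon=\frac{\eta}{4K^2},\qquad\beta=\frac{\epsilon}{K^3},\qquad M=\frac1{4N\eta}\in[\eta^{\alpha-1},2\eta^{\alpha-1}],\qquad y_v=\frac14+\frac v{4N}.
\]

\medskip\noindent\emph{Step 1: the distributions.} The \emph{windows} $[y_v,y_v+\eta]$, $0\le v<N$, lie in $[1/4,1/2]$ and have disjoint interiors. Cut each into $4K^2$ \emph{slots} of length $\epsilon$, numbered from zero.

Define a continuous function $G$ on $[0,1]$, block by block. On the second half of the block $[v/N,(v+1)/N]$, $G$ rises linearly from $y_v$ to $y_{v+1}$. The first half consists of an even number of intervals of length $h$, which alternate between \emph{up} and \emph{down}.
\begin{itemize}
\item On an up interval, $G$ rises linearly from $y_v$ to $y_v+\eta$.
\item On a down interval, $G$ falls back to $y_v$ piecewise linearly. Its value at a uniform point of the interval has density $\eta^{-1}(1+(-1)^k/2)$ on slot $k$.
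\end{itemize}

Call a dyadic cube $Q$ of side $h$ \emph{active} if its first side is an up interval. Active cubes have total volume $1/4$. On such a cube, with center $x_Q$, put $z=(x-x_Q)/h$ and
\[
\psi(z)=\min\{1,\,2-4\|z\|\},\qquad\chi(z)=\max\bigl\{0,\ \min(1-4\|z\|,\,1-16K^2|z_1|)\bigr\}.
\]
Draw $\theta_Q\sim\text{Binomial}(K,1/2)$, independently across cubes and of $\sigma$. On active cubes set
\[
\gamma_0(x)=G(x_1)+\epsilon\,\theta_Q\,\psi(z),\qquad\tau(x)=\sigma\beta(-1)^{\theta_Q}\chi(z).
\]
Elsewhere set $\gamma_0(x)=G(x_1)$ and $\tau=0$.

\medskip\noindent\emph{Step 2: every draw is in $\mathcal P$.} The two perturbations vanish on the boundary of the cube. Their Lipschitz constants in $z$ are at most $\eta/K$ and $4\eta/K^3$. So along each line in an active cube parallel to the first axis, $\gamma_a$ rises from $y_v$ to $y_v+\eta$ with slope $(\eta/h)(1+O(1/K))$. Hence $\gamma_a(X)$ has density $2$ on the part of $[1/4,1/2]$ outside the windows. On slot $k$ of any window its density is
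\begin{equation}\label{eq:dens}
2+M\bigl(2+\tfrac12(-1)^k+O(1/K)\bigr)\le5M ,
\end{equation}
uniformly over the draws.

If $|I|\le\eta$, then $\Pr(\gamma_a(X)\in I)\le10\eta^{\alpha-1}|I|\le10|I|^\alpha$. If $\eta<|I|\le1$, then $I$ meets at most $4N|I|+2$ windows. Each window receives mass $1/(2N)$ from the first half of its block. So the probability is at most $4|I|+1/N\le12|I|^\alpha$. This is Assumption \ref{a3}.

Moreover, $\gamma_a$ is the sum of a $\frac12$-Lipschitz function and a $(2\eta/h)$-Lipschitz function with values in $[0,\eta]$. Thus it is $s$-H\"older with constant $3$, and Assumption \ref{a2} holds.

\medskip\noindent\emph{Step 3: $\sigma$ determines the better policy.} Let $\bar S$ be the prior mean of $S_0$. Its density also satisfies (\ref{eq:dens}). Put $F(x)=2\bar S(\gamma_0(x))\tau(x)$. For $x\in Q$ this depends only on $(\sigma,\theta_Q)$. Write its mean over $\theta_Q$ as $\sigma f(x)$.

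Where $\chi>0$ we have $\psi=1$ and $G(x_1)=y:=y_v+(2K^2+t)\epsilon$ for some $|t|\le1/4$. Write $\theta_Q$ as $\theta'\sim\text{Binomial}(K-1,1/2)$ plus a fair coin. Then
\[
f(x)=\beta\chi(z)\,\Ex\Bigl[(-1)^{\theta'}\bigl\{\bar S(y+\epsilon\theta')-\bar S(y+\epsilon\theta'+\epsilon)\bigr\}\Bigr].
\]
By (\ref{eq:dens}), the term in braces equals
\[
(2+2M)\epsilon+\tfrac12M\epsilon(-1)^{\theta'}(1-2|t|)+O(M\epsilon/K).
\]
Since $\Ex(-1)^{\theta'}=0$, we get $f\ge\beta\chi M\epsilon/5\ge0$. As $\int\chi\ge cK^{-2}$,
\begin{equation}\label{eq:mu}
\mu:=Pf\ge c\beta M\epsilon K^{-2}\ge c\beta\eta^\alpha K^{-4}\ge c\,\eta^{1+\alpha}K^{-9}.
\end{equation}

For each $y$, $S_0(y)$ is a constant plus at most $h^{-d}$ independent terms in $[0,h^d]$. Apply Hoeffding's inequality at the quantiles of $\bar S$ with spacing $h^d$, and use monotonicity between them. This gives $\Ex\|S_0-\bar S\|_\infty\le C\sqrt{\ell h^d}$. By Lemma \ref{lem:exp} and (\ref{eq:mu}),
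\[
\Ex\sup_q\bigl|W(q)-W(0)-P[Fq]\bigr|\le40M\beta^2+C\beta\sqrt{\ell h^d}=o(\mu).
\]
Combined with (\ref{eq:test}), the average regret of any rule is at least
\begin{equation}\label{eq:master}
\frac\mu2\bigl(1-TV(\mathbb P_+,\mathbb P_-)\bigr)-\Ex\,P[(F-\sigma f)\tilde\pi]-o(\mu).
\end{equation}

\medskip\noindent\emph{Step 4: the data do not reveal $\sigma$.} The signs $\zeta_Q=\sigma(-1)^{\theta_Q}$ are independent and uniform under either value of $\sigma$. Condition on them and on all $(X_i,D_i)$. The cubes are then independent. Within a cube, the two values of $\sigma$ correspond to conditioning $\theta_Q$ on being even or odd. These two laws have equal moments of every order $k<K$, because $\sum_\theta(-1)^\theta\binom K\theta\theta^k=0$. Their moments of order $k\ge K$ differ by at most $K^k$.

Let $Q$ contain $n_Q$ observations. Take as reference the law with success probabilities $p_i=G(X_{i1})+D_i\zeta_Q\beta\chi(z_i)\in[1/4,1/2]$. Given $\theta_Q$, the likelihood ratio with respect to it is
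\[
\prod_{i:X_i\in Q}\Bigl(1+\epsilon\theta_Q\psi(z_i)\frac{Y_i-p_i}{p_i(1-p_i)}\Bigr).
\]
Under the reference law the fractions are independent and centered, with variance at most $6$. Expand the product. By orthogonality, the squared $L_2$ distance between the two mixture likelihood ratios is at most $\sum_{k\ge K}\binom{n_Q}{k}(6K^2\epsilon^2)^k$.

Now $\Ex\binom{n_Q}k\le(nh^d)^k/k!$ and $6nh^dK^2\epsilon^2\le1$. So the mean of this bound is at most $2/K!$. Summing over cubes,
\[
TV(\mathbb P_+,\mathbb P_-)\le h^{-d}\sqrt{2/K!}\to0,
\]
because $K!$ grows faster than every power of $n$.

\medskip\noindent\emph{Step 5: all rules.} Fix $x$ in an active cube $Q$. Condition on $\sigma$ and on the $\theta_{Q'}$ for $Q'\ne Q$. Changing $\theta_Q$ alters the success probabilities only on $Q$, and by at most $K\epsilon+2\beta\le\eta/K$. By Pinsker's inequality and the first choice of $h$, it alters the conditional mean of $\tilde\pi(x)$ by at most
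\[
C\sqrt{nh^d}\,\eta/K\le C\eta^\alpha K^{-5}.
\]
The variable $F(x)-\sigma f(x)$ has mean zero in $\theta_Q$ and is bounded by $4\beta$. Hence
\[
\Ex\,P[(F-\sigma f)\tilde\pi]\le C\beta\eta^\alpha K^{-5}=o(\mu).
\]
By (\ref{eq:master}), the average regret is at least $\mu/3$. Here $\nu\le1/2$, so $\eta^{1+\alpha}\ge c(nK^8)^{-\nu}\ge cK^{-4}n^{-\nu}$. With (\ref{eq:mu}) this proves (\ref{eq:lowall}).

\medskip\noindent\emph{Step 6: in-class rules.} For a fixed $\pi$, and given $\sigma$, $P[(F-\sigma f)\pi]$ is a sum of at most $h^{-d}$ independent centered terms bounded by $4\beta h^d$. Use an $L_1$ net of $\Pi$ of radius $h^d$ from (F3), together with Hoeffding's inequality. This gives
\[
\Ex\sup_{\pi\in\Pi}\bigl|P[(F-\sigma f)\pi]\bigr|\le C\beta\sqrt{V\ell h^d}=o(\mu).
\]
By linearity the same bound holds over the convex hull of $\Pi$. Again the average regret is at least $\mu/3$. For the second choice of $h$, $\eta^{1+\alpha}\ge cn^{-\nu_{\rm in}}$. This proves (\ref{eq:lowin}).

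Finally, let $\hat Z$ be an estimator of $Z=W(1)-W(0)$. For $\Pi=\{0,1\}$, the in-class rule $\ind(\hat Z>0)$ has regret at most $\Ex|\hat Z-Z|$. So (\ref{eq:lowin}) gives the claim on estimation.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Combine Theorems \ref{thm:up} and \ref{thm:low} with Proposition \ref{prop:lr}, taking $\hat e=1/2$. By (\ref{eq:exp}), $\nu>\nu_{\rm in}$, and $\nu_{\rm in}<1/2$ if and only if $\alpha s<d/2$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C., Z. Wu and Z. Zhang (2026): ``Data-automated policy learning for nonlinear welfare,'' arXiv:2606.01659.

Athey, S. and S. Wager (2021): ``Policy learning with observational data,'' \emph{Econometrica}, 89, 133--161.

Audibert, J.-Y. (2008): ``Progressive mixture rules are deviation suboptimal,'' \emph{Advances in Neural Information Processing Systems}, 20.

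Audibert, J.-Y. and A. Tsybakov (2007): ``Fast learning rates for plug-in classifiers,'' \emph{Annals of Statistics}, 35, 608--633.

Burgh, J. and E. Melo (2026): ``Risk-averse welfare maximization via marginal treatment effects,'' arXiv:2609.30617.

Cai, T. and M. Low (2011): ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Annals of Statistics}, 39, 1012--1041.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. Newey and J. Robins (2022): ``Locally robust semiparametric estimation,'' \emph{Econometrica}, 90, 1501--1535.

Escanciano, J. C. and J. Terschuur (2023): ``Machine learning inference on inequality of opportunity,'' arXiv:2206.05235; revised as ``Debiased machine learning U-statistics.''

Globus-Harris, I., M. Kearns and A. Roth (2022): ``An algorithmic framework for bias bounties,'' \emph{ACM Conference on Fairness, Accountability, and Transparency}.

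Gopalan, P., A. Kalai, O. Reingold, V. Sharan and U. Wieder (2022): ``Omnipredictors,'' \emph{Innovations in Theoretical Computer Science}.

Han, Y., J. Jiao and R. Mukherjee (2020): ``On estimation of $L_r$-norms in Gaussian white noise models,'' \emph{Probability Theory and Related Fields}, 177, 1243--1294.

Haussler, D. (1995): ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{Journal of Combinatorial Theory A}, 69, 217--232.

Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

Juditsky, A., P. Rigollet and A. Tsybakov (2008): ``Learning by mirror averaging,'' \emph{Annals of Statistics}, 36, 2183--2206.

Kitagawa, T., S. Lee and C. Qiu (2025): ``Leave no one undermined: policy targeting with regret aversion,'' arXiv:2506.16430.

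Kitagawa, T. and A. Tetenov (2018): ``Who should be treated? Empirical welfare maximization methods for treatment choice,'' \emph{Econometrica}, 86, 591--616.

Kitagawa, T. and A. Tetenov (2021): ``Equality-minded treatment choice,'' \emph{Journal of Business \& Economic Statistics}, 39, 561--574.

Koch, B., W. Chou, A. Bibaut and N. Kallus (2026): ``Policy learning with weak signals,'' arXiv:2610.10167.

Lepski, O., A. Nemirovski and V. Spokoiny (1999): ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

Manski, C. (2004): ``Statistical treatment rules for heterogeneous populations,'' \emph{Econometrica}, 72, 1221--1246.

Roemer, J. (1998): \emph{Equality of Opportunity}, Harvard University Press.

Rothblum, G. and G. Yona (2021): ``Multi-group agnostic PAC learnability,'' \emph{International Conference on Machine Learning}.

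Terschuur, J. (2025): ``Locally robust policy learning: inequality, inequality of opportunity and intergenerational mobility,'' arXiv:2502.13868.

Tosh, C. and D. Hsu (2022): ``Simple and near-optimal algorithms for hidden stratification and multi-group learning,'' \emph{International Conference on Machine Learning}.

Wainwright, M. (2019): \emph{High-Dimensional Statistics}, Cambridge University Press.

\endgroup
\end{document}
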